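# Limitations of trainable quantum feature maps at any circuit size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameterized quantum circuit (PQC) for regression alternates data-encoding gates with trainable gates. Its frequencies are well understood, but little is known about the coefficients that training can reach. We bound what such circuits can fit, with no restriction on the trainable gates. For every unitary encoding, input distribution and Gaussian prior, the best trained circuit correlates with the target at most polynomially better than one *fixed* feature map, which uses each encoding gate once forwards and once backwards. For every log-concave prior, polynomially many fixed measurements and a classical linear model match the true risk of any trained circuit. For Fourier encodings, we bound the optimal correlation from both sides by an isoperimetric ratio of the spectrum, and prove a companion inequality for every PQC function. As a consequence, random Fourier features match or outperform all PQCs on large classes of problems, including problems with anti-concentrated spectra.

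## 1 Introduction

Variational quantum machine learning (QML) fits data with the expectation values of a parameterized quantum circuit (PQC). In a data re-uploading circuit, trainable gates sit between the gates that encode the input [PCGL20]. Training therefore changes both the final measurement and the map from inputs to quantum states. To know where variational QML could be useful, one needs to know which regression problems this freedom makes accessible.

For Hamiltonian encodings, a PQC computes a trigonometric polynomial whose frequencies are fixed by the encoding [SSM21]. This led to classical surrogates [SEM23], and to the proposal to replace variational training by regression with random Fourier features (RFF) [RR07, LTD+23]. Sweke et al. [SRJ+25] showed that RFF succeeds when the spectrum of the optimal PQC function is concentrated, and aligned with a distribution from which one can sample. They accordingly suggested anti-concentrated spectra as the place to look for quantum advantage.

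That analysis leaves open which such functions a PQC can fit. As noted in [SRJ+25], the set of reachable coefficient vectors has resisted analysis. Counting frequencies only places it inside the set of all bounded polynomials, and counting parameters says nothing once the trainable blocks are large.

In this work we give bounds that depend only on the encoding and on the norm of the observable. They hold for any width and depth, and for gates chosen with full knowledge of the target. We show the following.

1. **Trainable feature maps reduce to fixed ones.** For Gaussian priors, the optimization over circuits can be moved outside the expectation over targets. The price is a polynomial factor and a doubling of the encoding (Theorem 1). For all log-concave priors, fixed measurements match trained circuits in true risk (Theorem 2).
2. **Isoperimetry governs which spectra can be fitted.** For Fourier encodings, the relevant quantity is the largest probability with which one step, drawn from the spectrum, stays inside a subset of a lattice box. The same quantity constrains the coefficients of every PQC function (Theorem 3).
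3. **Anti-concentration is not enough for an advantage.** If the frequencies of a target are nearly orthogonal, then RFF with polynomially many features matches every PQC, whatever the coefficients are (Corollary 1). For every stationary Gaussian prior, quasi-polynomially many features suffice against circuits with a constant number of uploads per feature (Corollary 2).

Section 2 fixes the setting, and Section 3 states our questions and discusses related work. Section 4 contains the results. Sections 5 and 6 give conclusions and open problems. The longer proofs are in the appendices.

## 2 Setting and preliminaries

### 2.1 Regression problems and priors

Let $\mu$ be a probability distribution on a measurable space $\mathcal X$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm. Labels satisfy $\mathbb E[y|x]=G(x)$, so the true risk is

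$$R(f)=\mathbb E(y-f(x))^2=\|G-f\|^2+\text{const}.$$

A *prior* is a random target $G$ in a finite-dimensional space of real functions in $L^2(\mu)$. It is *log-concave* if it has a log-concave density on an affine subspace. Examples are Gaussian processes, independent Laplace coefficients in any basis, and the uniform distribution on any compact convex set of functions. Linear maps preserve log-concavity.

We can always write

$$G=\sum_i\xi_ih_i,\qquad \mathbb E\,\xi_i\xi_j=\delta_{ij},\tag{1}$$

with fixed functions $h_i$ and with $\xi$ linear in $G$. Replacing the $\xi_i$ by independent standard Gaussians $g_i$ gives the centered Gaussian prior $G^\gamma$ with the same second moments. None of our bounds depends on the number of terms in (1).

### 2.2 PQC models

A *data-encoding strategy* is a sequence $\mathcal D=(U_1,\dots,U_T)$ of measurable maps from $\mathcal X$ to unitaries on $q$ qubits. A circuit with this encoding is a feature map

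$$\psi(x)=W_T(U_T(x)\otimes I)\cdots W_1(U_1(x)\otimes I)\,\psi_0 .$$

The finite-dimensional workspace, the unit vector $\psi_0$ and the unitaries $W_t$ are arbitrary, but do not depend on $x$. We write $f_{\psi,O}(x)=\langle\psi(x)|O|\psi(x)\rangle$, and let $\mathcal Q_{\mathcal D}$ be the set of all such functions with $\|O\|\le1$.

Every architecture with encoding $\mathcal D$ and observable norm at most $B$ has its model class inside $B\mathcal Q_{\mathcal D}$. By purification, this includes circuits with intermediate measurements or data-independent noise.

**Definition 1 (Echo).** The echo of $\mathcal D$ is $\mathcal D^{\rm e}=(U_1,\dots,U_T,U_T^\dagger,\dots,U_1^\dagger)$.

### 2.3 Fourier encodings and random Fourier features

**Definition 2 (Fourier encoding).** Let $\mu$ be uniform on $[0,2\pi)^d$. We call $\mathcal D$ a $(T,K)$ Fourier encoding if

$$U_t(x)=\sum_b e^{i\langle b,x\rangle}\,\Pi_{t,b},\qquad b\in\prod_{j=1}^d\{0,\dots,K_{t,j}\},\qquad \sum_{t=1}^TK_{t,j}\le K .$$

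For each $t$, the $\Pi_{t,b}$ are orthogonal projectors that sum to $I$. We put $\Lambda=d\log(2K+1)$.

Up to global phases, this covers all Hamiltonian encodings with integer eigenvalue gaps. In particular, it covers $K$ Pauli rotations per feature in any order. We may assume $T\le dK$. We write $f(x)=\sum_{\omega\in\mathbb Z^d}\hat f(\omega)e^{i\langle\omega,x\rangle}$.

Fourier features are orthonormal under $\mu$, so we use the following simple form of RFF regression.

**Algorithm 1 (RFF regression).** Draw $M$ frequencies from a distribution $p$, and let $\Omega_M$ consist of them and their negatives. Given $n$ examples $(x_k,y_k)$, output

$$h(x)=\sum_{\omega\in\Omega_M}\Big(\frac1n\sum_{k=1}^ny_ke^{-i\langle\omega,x_k\rangle}\Big)e^{i\langle\omega,x\rangle}.$$

### 2.4 Two matrix inequalities

**Fact 1 (Matrix concentration).** Let $X$ be a random Hermitian $D\times D$ matrix. If $X$ is centered Gaussian, then [Tro15]

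$$\mathbb E\|X\|\le\sqrt{2\log(2D)}\,\|\mathbb EX^2\|^{1/2}.$$

If $X$ is log-concave, the same holds with $C\log^{3/2}(2D)$ in place of $\sqrt{2\log(2D)}$.

For the second statement, write $X-\mathbb EX=\sum\zeta_iA_i$ with $\zeta$ isotropic and log-concave in dimension at most $D^2$. Its Poincaré constant is $\alpha=O(\log 2D)$ by [Kla23]. By [HT21], a Poincaré inequality implies $\mathbb E\|\sum\zeta_iA_i\|\le C\sqrt\alpha\log(2D)\|\sum A_i^2\|^{1/2}$. Finally, $(\mathbb EX)^2+\sum A_i^2=\mathbb EX^2$.

**Fact 2 (Noncommutative Khintchine inequality [LP91]).** There is a universal constant $C_0$ such that any square matrices $x_i$ can be split as $x_i=y_i+z_i$ with

$$\operatorname{Tr}\Big(\sum y_iy_i^\dagger\Big)^{1/2}+\operatorname{Tr}\Big(\sum z_i^\dagger z_i\Big)^{1/2}\le C_0\,\mathbb E\Big\|\sum g_ix_i\Big\|_1 .$$

## 3 Potential of trainable feature maps for regression

Since $R(0)-R(f)\le2\langle f,G\rangle$, a model is useful only if it correlates with the target. We compare two quantities:

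$$\mathcal W(\mathcal D,G)=\mathbb E\,\sup_\psi\sup_{\|O\|\le1}\langle f_{\psi,O},G\rangle,\qquad 
\mathcal W_{\rm fix}(\mathcal D,G)=\sup_\psi\,\mathbb E\sup_{\|O\|\le1}\langle f_{\psi,O},G\rangle .$$

In the first, the whole circuit is trained. In the second, the feature map is chosen before the target is drawn, and only the observable is trained. Clearly $\mathcal W_{\rm fix}\le\mathcal W$.

**Question 1 (Value of training the feature map).** How much larger than $\mathcal W_{\rm fix}$ can $\mathcal W$ be?

**Question 2 (Expressible spectra).** For a Fourier encoding, which spectra can a PQC fit, and when does RFF do equally well?

For classical decision trees, Question 1 is easy. The mean of a Gaussian target on each possible transcript is a Gaussian variable, and a union bound controls all transcripts at once. A quantum circuit has no transcripts, and its gates may contain exponentially many parameters.

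**Note on related work.** Generalization bounds are known in terms of frequency counts [CGM+21] and for fixed embeddings [BPP21]. Fourier coefficients have been studied for random parameters [BP24, MMH+25], and one at a time in the worst case [SL26]. Every trigonometric polynomial can be implemented with the minimal number of uploads after rescaling [JWYZ26], so the norm of the observable is essential. Jerbi et al. [JFP+23] convert re-uploading models into linear ones, but either change the encoding or rescale the observable exponentially.

In query complexity, the computable functions have exact descriptions by semidefinite programs [ABP19]; see [Lan25] for quantum signal processing. Random constructions give lower bounds for almost all Boolean functions [ABSW13], and separate polynomials from quantum algorithms [BP19, AB23]. These works treat particular ensembles. For independent random labels, the quantum Goldreich–Levin algorithm [AC02] turns a label-dependent circuit and its inverse into a procedure that identifies the input. This is the closest precedent we know for Theorems 1 and 2, which allow arbitrary correlations between labels.

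Our proofs track a progress measure, as in the negative-weight adversary method [HLŠ07]. The new step is the construction of that measure from a splitting of the target.

## 4 Guarantees for PQC models of arbitrary size

Sections 4.1 and 4.2 answer Question 1 for arbitrary encodings. Sections 4.3 to 4.5 address Question 2.

### 4.1 Reduction to a fixed feature map

Put $\kappa=(Tq)^{1/2}$ for centered Gaussian priors, and $\kappa=(Tq)^{3/2}$ for other log-concave priors.

**Theorem 1 (Trainable vs. fixed feature maps).** *There is a universal constant $C$ such that, for every encoding $\mathcal D$, every input distribution and every log-concave prior $G$,*

$$\mathcal W(\mathcal D,G)\le C\,T\kappa\;\mathcal W_{\rm fix}(\mathcal D^{\rm e},G^\gamma).$$

*In particular, every centered Gaussian prior satisfies*

$$\mathcal W_{\rm fix}(\mathcal D,G)\le\mathcal W(\mathcal D,G)\le C\,T^{3/2}q^{1/2}\;\mathcal W_{\rm fix}(\mathcal D^{\rm e},G).$$

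The proof is in Appendix A, and its idea is short. We hold the input in a quantum register, on which the target acts as a Hermitian operator. If no fixed feature map correlates with the target, then Fact 2 and a minimax argument split this operator at each time $t$ as $a_t+a_t^\dagger$, where $a_t$ has small variance on one side.

A one-sided bound is too weak for matrix concentration. However, the encoding commutes with the target, so the splittings before and after an encoding gate differ by an *anti-Hermitian* operator. For such an operator the two sides coincide. Fact 1 then bounds its norm, and a norm bound applies to all circuits at once.

### 4.2 Matching the true risk with fixed measurements

Iterating Theorem 1 turns a comparison of correlations into a comparison of risks. Below, the training data $S$ may be any random variable jointly distributed with $G$, including $G$ itself. The test input $x\sim\mu$ is independent of both.

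**Theorem 2 (Fixed measurements vs. variational QML).** *Let $G$ be log-concave with $\mathbb E\|G\|^2\le1$, and let $B\ge1$ and $\epsilon\in(0,1)$. There are $O((BT\kappa/\epsilon)^4)$ circuits with encoding $\mathcal D^{\rm e}$, each followed by a measurement, and a classical feature map $\phi$, with the following property. Let $Y$ be the list of outcomes when each circuit is run once on $x$. For every training rule $S\mapsto f_S\in B\mathcal Q_{\mathcal D}$ there are weights $v_S$ such that*

$$\mathbb E\big(G(x)-v_S\cdot\phi(Y)\big)^2\le\mathbb E\|G-f_S\|^2+\epsilon .$$

*The circuits, the measurements and $\phi$ depend on the prior, but not on the target or on $S$.*

The proof is in Appendix B. The theorem is of interest when $x$ cannot be recovered from polynomially many uses of the encoding. This is the case for amplitude encodings, for oracles to long inputs, and for unknown quantum dynamics. In contrast, fixing the measurements in advance is known to fail badly on some structured learning tasks [GMD23].

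Theorem 2 also has a reading in query complexity. Let $\Phi(x)$ be a unit vector of any dimension, and suppose that a Gaussian linear functional $g\cdot\Phi(x)$ can be estimated with $T$ queries and outputs in $[-B,B]$. Then the whole vector $\Phi(x)$ can be estimated with $\mathrm{poly}(T,q,B/\epsilon)$ queries, and with mean squared error larger by at most $\epsilon$. This is the case $G=g\cdot\Phi$ and $S=g$, for which the proof gives $v_S=g$.

### 4.3 The isoperimetric ratio of a spectrum

We now turn to Fourier encodings. A *weight* is a finitely supported function $w:\mathbb Z^d\to[0,\infty)$ with $w(\omega)=w(-\omega)$ and $w(0)=0$.

**Definition 3 (Isoperimetric ratio).** For a weight $w$, let

$$\eta_K(w)=\max_{\emptyset\ne A\subseteq\{0,\dots,K\}^d}\ \frac1{|A|}\sum_{\nu,\nu'\in A}w(\nu'-\nu).$$

For a probability distribution $p$, this is the largest probability that $\nu+\omega\in A$ when $\nu$ is uniform in $A$ and $\omega\sim p$.

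Let $G_p$ be the centered Gaussian prior with covariance $\sum_\omega p(\omega)\cos\langle\omega,x-x'\rangle$. This covariance has the form of the re-weighted PQC kernels of [SRJ+25], so $G_p$ is a typical function aligned with $p$. Its coefficients satisfy

$$\mathbb E\,\hat G_p(\omega)\overline{\hat G_p(\omega')}=p(\omega)\,\delta_{\omega\omega'}.\tag{2}$$

**Theorem 3 (Expressible spectra).** *Let $\mathcal D$ be a $(T,K)$ Fourier encoding, and let $w$ and $p$ be weights.*

1. *Every $f\in\mathcal Q_{\mathcal D}$ satisfies*
$$\sum_\omega w(\omega)\,|\hat f(\omega)|\le6T\,\eta_{2K}(w).$$
2. *The best trained circuit satisfies*
$$\mathcal W(\mathcal D,G_p)\le9T\sqrt{\Lambda\,\eta_{2K}(p)}.$$
3. *If $\mathcal D$ is a single layer of $K$ Pauli rotations per feature, on distinct qubits, then*
$$\mathcal W_{\rm fix}(\mathcal D,G_p)\ge\tfrac19\sqrt{\eta_K(p)/\Lambda}.$$

The proof is in Appendix C. Part 1 involves no randomness. Parts 2 and 3 say that the best correlation is $\sqrt\eta$, up to polynomial factors and a doubling of $K$, and that one untrained encoding layer attains it.

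### 4.4 Bounds on the isoperimetric ratio

Each pair of points in $A$ can be charged to the point farther from the center of the box. This gives the following bound.

**Observation 1.** For every weight $w$,

$$\eta_{2K}(w)\le2\max_{\nu\in\{-K,\dots,K\}^d}\ w\big(\{\omega:\langle\nu,\omega\rangle\le-\|\omega\|_2^2/2\}\big).$$

**Example 1 (Nearly orthogonal frequencies).** Let $\Omega=-\Omega\subseteq\{\pm1\}^d$ satisfy $|\langle\omega,\omega'\rangle|\le d/(8K^2)$ whenever $\omega'\ne\pm\omega$. Such sets are binary codes, and can have $\exp(cd/K^4)$ elements.

We argue as in the Johnson bound. Suppose that $J$ of these frequencies satisfy $\langle\nu,\omega\rangle\le-d/2$. Applying Cauchy–Schwarz to their sum gives

$$(Jd/2)^2\le K^2d\,\big(Jd+J^2d/(8K^2)\big),$$

so $J\le8K^2$. Hence $\eta_{2K}(1_\Omega)\le16K^2$, and every $f\in\mathcal Q_{\mathcal D}$ satisfies

$$\sum_{\omega\in\Omega}|\hat f(\omega)|\le96\,TK^2 .$$

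This bound is independent of $|\Omega|$ and of the size of the circuit.

**Example 2 (Random frequencies).** Let $\Omega$ consist of at most $e^{d/(8K^2)}$ independent uniform sign vectors and their negatives. Fix $\nu$. By Hoeffding's inequality, the number of draws with $|\langle\nu,\omega\rangle|\ge d/2$ is binomial with mean at most $2$. It therefore exceeds $2\Lambda+4$ with probability at most $e^{-2\Lambda}$. There are $e^\Lambda$ choices of $\nu$, so $\eta_{2K}(1_\Omega)\le4\Lambda+8$ with probability at least $1-e^{-\Lambda}$.

**Example 3 (Product distributions).** Let $p$ be a product of symmetric distributions, each nonzero with probability at least $\alpha$, and delete its atom at $0$. The ratio $\eta_{2K}(p)$ is at most the norm of the matrix $(p(\nu'-\nu))$ on the box. In one coordinate, a symmetric nonzero step is half the adjacency matrix of a union of paths with at most $2K+1$ vertices. Its norm is at most $\cos\frac\pi{2K+2}$. Hence

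$$\eta_{2K}(p)\le\Big(1-\alpha+\alpha\cos\frac{\pi}{2K+2}\Big)^d\le\exp\Big(-\frac{\alpha d}{2(K+1)^2}\Big).$$

These are distributions for which RFF fails [SRJ+25]. For constant $\alpha$ and $K$, Theorem 3 shows that every PQC with polynomial observable norm fails on $G_p$ as well.

Example 3 also shows that Theorem 1 needs some hypothesis on the prior. Take $G=\sqrt2\cos(\langle\omega,x\rangle+\theta)$, with $\omega\in\{\pm1\}^d$ and $\theta\in[0,2\pi)$ uniform. One encoding layer applied to a trained GHZ state achieves correlation $1/\sqrt2$. However, $G^\gamma=G_p$ for $p$ uniform on $\{\pm1\}^d$, so the right-hand side of Theorem 1 is exponentially small.

Finally, anti-concentration by itself forces $\eta$ to be small. The proof is in Appendix D.

**Lemma 1 (Isoperimetry and concentration).** *If a weight $w$ has total mass at most $1$, then*

$$\eta_K(w)\le(2\max_\omega w(\omega))^{1/\ell},\qquad \ell=2\lceil8K^2\log(4d)\rceil .$$

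### 4.5 Efficiency of RFF for matching all PQC models

In this section $\mathcal D$ is a $(T,K)$ Fourier encoding, $B\ge1$, $\epsilon\in(0,1)$ and $\mathbb Ey^2\le2$. The corollaries are proved in Appendix E.

**Corollary 1 (Worst-case targets).** *Let $G$ be any target with $0<\|G\|\le1$ whose spectrum lies in a finite symmetric set $\Omega\not\ni0$, and let $\Gamma=\max\{1,\eta_{2K}(1_\Omega)\}$. Run Algorithm 1 with $p\propto|\hat G|^2$ and*

$$M\ge(36BT\Gamma/\epsilon)^2\log(3/\epsilon),\qquad n\ge12M/\epsilon .$$

*Then $\mathbb E\,R(h)\le\inf_{f\in B\mathcal Q_{\mathcal D}}R(f)+\epsilon$.*

For the sets in Examples 1 and 2, $M$ and $n$ are polynomial, even if the spectrum is flat over exponentially many frequencies. Unlike the guarantee in [SRJ+25], this one assumes nothing about the optimal PQC function.

**Corollary 2 (Stationary Gaussian targets).** *Let $p$ be any weight of total mass $1$, and let $G=G_p$. Algorithm 1 with distribution $p$ and*

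$$M,n=(2BT\Lambda/\epsilon)^{O(K^2\log 2d)}$$

*achieves $\mathbb E\,R(h)\le\mathbb E\inf_{f\in B\mathcal Q_{\mathcal D}}R(f)+\epsilon$.*

**Observation 2 (RFF can outperform every PQC).** Let $\Omega$ be as in Example 2, and let $G=|\Omega|^{-1/2}\sum_{\omega\in\Omega}e^{i\langle\omega,x\rangle}$. By Theorem 3, every $f\in B\mathcal Q_{\mathcal D}$ has

$$\|G-f\|^2\ge1-12BT(4\Lambda+8)/\sqrt{|\Omega|}.$$

Fix any polynomial bound on $B$. We can then choose $|\Omega|$ polynomial in $d$, and a constant $c>0$, so that the right-hand side is $1-o(1)$ for all $K\le c\sqrt{d/\log d}$. Yet all frequencies of $G$ are available with a single upload. By Eq. (8) below, Algorithm 1 learns $G$ to squared error $\epsilon$ with $O(|\Omega|\log(2/\epsilon))$ features.

**Summary.** To outperform RFF with an aligned distribution, a PQC needs a spectrum with a large isoperimetric ratio. To do so by more than a quasi-polynomial margin at constant $K$, it also needs coefficients that are atypical for that spectrum.

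## 5 Discussion and conclusions

We have bounded what variational QML can fit in terms of its encoding alone. On log-concave priors, the gates between the encoding layers can be fixed in advance at polynomial cost. For Fourier encodings, the resulting limit is an explicit combinatorial quantity.

This narrows the search for quantum advantage proposed in [SRJ+25]. An anti-concentrated spectrum prevents RFF from fitting a target, but a typical target with a strongly anti-concentrated spectrum is also out of reach for every PQC with few uploads. A candidate problem needs additional structure, both in the location of its frequencies and in its coefficients. Adding qubits or trainable gates cannot replace that structure.

The results have three limits. First, Theorems 1 and 2 count uses of the encoding, and do not bound the gate complexity of the fixed circuits or the cost of computing $\phi$. Second, both corollaries assume uniform inputs and the ability to sample from $p$. Third, for circuits with few gates, parameter counting gives a better bound than Corollary 2. The point of that corollary is that it holds at every size.

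## 6 Future directions

**Efficient fixed feature maps.** The feature map in Theorem 1 comes from a minimax argument. When can it be constructed efficiently from a description of the prior?

**Encodings without inverses.** Our proof runs the encoding backwards. How much of Theorem 2 survives for unknown noisy channels, which cannot be inverted?

**Reachable magnitudes.** Part 1 of Theorem 3 and Parseval's identity both restrict the vector $(|\hat f(\omega)|)_\omega$. Is every vector that obeys both restrictions dominated by the spectrum of some PQC function, up to polynomial factors?

## Appendix A: Proof of Theorem 1

We first construct the splitting.

**Lemma 2 (Splitting).** *Let $H_i$ be finitely many Hermitian matrices, and let $\mathcal S$ be a compact convex set of density matrices. Suppose that*

$$\beta>C_0\max_{\sigma\in\mathcal S}\mathbb E\Big\|\sigma^{1/2}\Big(\sum g_iH_i\Big)\sigma^{1/2}\Big\|_1 .$$

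*Then there are matrices $a_i$ and $Z\succ0$ such that*

$$a_i+a_i^\dagger=H_i,\qquad\sum a_i^\dagger Z^{-1}a_i\preceq Z,\qquad\operatorname{Tr}\sigma Z\le\beta\ \text{ for all }\sigma\in\mathcal S .$$

*Proof.* For $Y\succ0$ and matrices with $a_i+a_i^\dagger=H_i$, put

$$F(\sigma;a,Y)=\operatorname{Tr}\sigma\Big(Y+\sum a_i^\dagger Y^{-1}a_i\Big).$$

Fix $\sigma\in\mathcal S$. Let $P$ be the projector onto its support, on which inverses of $\sigma$ are taken. Apply Fact 2 on this support to $x_i=\sigma^{1/2}H_i\sigma^{1/2}$, and set

$$b_i=(y_i+z_i^\dagger)/2,\qquad L=\Big(\sum b_ib_i^\dagger\Big)^{1/2}.$$

Then $b_i+b_i^\dagger=x_i$. Since $\operatorname{Tr}L$ is the trace norm of the block row $(b_1\ b_2\ \cdots)$, the triangle inequality gives $2\operatorname{Tr}L\le C_0\mathbb E\|\sum g_ix_i\|_1$. For $\delta>0$, define

$$a_i=\sigma^{-1/2}b_i\sigma^{-1/2}+PH_iP^\perp+\tfrac12P^\perp H_iP^\perp,\qquad Y=\sigma^{-1/2}(L+\delta P)\sigma^{-1/2}+P^\perp .$$

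Then $a_i+a_i^\dagger=H_i$ and $a_i\sigma^{1/2}=\sigma^{-1/2}b_i$. Therefore

$$F(\sigma;a,Y)=\operatorname{Tr}(L+\delta P)+\operatorname{Tr}\big[(L+\delta P)^{-1}L^2\big]\le2\operatorname{Tr}L+\delta\operatorname{Tr}P .$$

Letting $\delta\to0$ shows that $\max_\sigma\inf_{a,Y}F<\beta$.

The function $F$ is continuous and linear in $\sigma$. It is convex in $(a,Y)$, because $(a,Y)\mapsto a^\dagger Y^{-1}a$ is jointly operator convex. As $\mathcal S$ is compact and convex, the minimax theorem [Sio58] gives one pair $(a,Y)$ with $F\le\beta$ on all of $\mathcal S$. Take $Z=Y+\sum a_i^\dagger Y^{-1}a_i$. Since $Z^{-1}\preceq Y^{-1}$, all three claims hold. ∎

**Step 1: The input register.** Let $\mathcal A\subseteq L^2(\mu;\mathbb C)$ be the span of the products $u_1(x)\cdots u_s(x)$, where $0\le s\le2T$ and $u_j$ is a matrix entry of the $j$-th unitary of $\mathcal D^{\rm e}$. This space contains the constant function $\mathbf 1$, consists of bounded functions, and has dimension at most $2\cdot4^{2Tq}$.

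Let $H_i$ be the Hermitian operator on $\mathcal A$ with $\langle u|H_i|v\rangle=\int h_i\bar uv\,d\mu$. A circuit $\psi$ that uses a prefix of $\mathcal D^{\rm e}$ is a unit vector $\Psi\in\mathcal A\otimes\mathcal H$, where $\mathcal H$ is its state space. It satisfies

$$\langle f_{\psi,O},h_i\rangle=\langle\Psi|H_i\otimes O|\Psi\rangle .$$

If $\sigma$ is the reduced state of $\Psi$ on $\mathcal A$, the Schmidt decomposition gives

$$\sup_{\|O\|\le1}\langle f_{\psi,O},G^\gamma\rangle=\Big\|\sigma^{1/2}\Big(\sum g_iH_i\Big)\sigma^{1/2}\Big\|_1.\tag{3}$$

**Step 2: One splitting for each time.** For $0\le t\le T$, let $\mathcal S_t$ be the closure of the set of reduced states of circuits with encoding $(U_1,\dots,U_T,U_T^\dagger,\dots,U_{t+1}^\dagger)$. This set is convex, since two circuits can be run in superposition on the direct sum of their workspaces.

Any such circuit can be completed to one with encoding $\mathcal D^{\rm e}$, by applying the remaining unitaries to a fresh register. So the expectation of (3) is at most $\mathcal W_{\rm fix}(\mathcal D^{\rm e},G^\gamma)$ on all of $\mathcal S_t$.

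Fix $\beta>C_0\mathcal W_{\rm fix}(\mathcal D^{\rm e},G^\gamma)$. Apply Lemma 2 to each $\mathcal S_t$ to get $a_{t,i}$ and $Z_t$, and put $a_t=\sum_i\xi_ia_{t,i}$ and $H=\sum_i\xi_iH_i$. By (1),

$$a_t+a_t^\dagger=H,\qquad\mathbb E\,a_t^\dagger Z_t^{-1}a_t\preceq Z_t,\qquad\operatorname{Tr}\sigma Z_t\le\beta\quad(\sigma\in\mathcal S_t).\tag{4}$$

**Step 3: Consecutive splittings are close.** Let $\mathcal K_t$ consist of those vectors in $\mathcal A\otimes\mathbb C^{2^q}$ that remain in this space after pointwise multiplication by $U_t(x)$. This multiplication and the inclusion define two isometries $V,J:\mathcal K_t\to\mathcal A\otimes\mathbb C^{2^q}$. Suppressing identity factors, define on $\mathcal K_t$

$$\Delta_t=V^\dagger a_tV-J^\dagger a_{t-1}J,\qquad N_t=V^\dagger Z_tV+J^\dagger Z_{t-1}J .$$

Each $U_t(x)$ is unitary, so $V^\dagger HV=J^\dagger HJ$. Hence $\Delta_t^\dagger=-\Delta_t$.

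The operator $Z_t^{1/2}V(V^\dagger Z_tV)^{-1}V^\dagger Z_t^{1/2}$ is a projector. It follows that

$$VN_t^{-1}V^\dagger\preceq V(V^\dagger Z_tV)^{-1}V^\dagger\preceq Z_t^{-1},$$

and likewise $JN_t^{-1}J^\dagger\preceq Z_{t-1}^{-1}$. With (4), this gives

$$\mathbb E\,\Delta_t^\dagger N_t^{-1}\Delta_t\preceq2V^\dagger\,\mathbb E[a_t^\dagger Z_t^{-1}a_t]\,V+2J^\dagger\,\mathbb E[a_{t-1}^\dagger Z_{t-1}^{-1}a_{t-1}]\,J\preceq2N_t .$$

Thus $X_t=iN_t^{-1/2}\Delta_tN_t^{-1/2}$ is Hermitian, is linear in $G$, and has $\mathbb EX_t^2\preceq2I$. Its dimension is $2^{O(Tq)}$, so Fact 1 gives

$$\mathbb E\|X_t\|=O(\kappa).\tag{5}$$

None of these operators depends on a circuit.

**Step 4: Bounding all circuits at once.** Fix a realization of $G$, and any circuit with encoding $\mathcal D$. We may assume that $O$ is a reflection, because reflections are the extreme points of the Hermitian unit ball. Define

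$$\Psi_t=W_tU_t\Psi_{t-1},\qquad\Phi_T=O\Psi_T,\qquad\Phi_{t-1}=U_t^\dagger W_t^\dagger\Phi_t,$$

where $\Psi_0=\mathbf 1\otimes\psi_0$.

The reduced state of $\Phi_t$ lies in $\mathcal S_t$. So does that of $\Psi_t$, as one sees by replacing $O$ with $I$. Moreover, $\Psi_{t-1}$ and $\Phi_{t-1}$ lie in $\mathcal K_t$ tensored with the workspace. By (4), the expectation value of $N_t$ in each of them is at most $2\beta$.

Put $c_t=\langle\Phi_t|a_t|\Psi_t\rangle$. Then

$$\langle f_{\psi,O},G\rangle=\langle\Psi_T|(a_T+a_T^\dagger)\otimes O|\Psi_T\rangle=2\operatorname{Re}c_T .$$

The unitary $W_t$ commutes with $a_t$, so

$$|c_t-c_{t-1}|=|\langle\Phi_{t-1}|\Delta_t|\Psi_{t-1}\rangle|\le2\beta\|X_t\| .$$

Also $|c_0|\le\|Z_0^{1/2}\Phi_0\|\,\|Z_0^{-1/2}a_0\mathbf 1\|\le\sqrt\beta\,\|Z_0^{-1/2}a_0\mathbf 1\|$. Altogether,

$$\sup_{f\in\mathcal Q_{\mathcal D}}\langle f,G\rangle\le2\sqrt\beta\,\|Z_0^{-1/2}a_0\mathbf 1\|+4\beta\sum_{t=1}^T\|X_t\| .$$

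By (4), $\mathbb E\|Z_0^{-1/2}a_0\mathbf 1\|^2\le\langle\mathbf 1|Z_0|\mathbf 1\rangle\le\beta$. Taking expectations and using (5) gives $\mathcal W(\mathcal D,G)=O(T\kappa\beta)$. Letting $\beta$ decrease to $C_0\mathcal W_{\rm fix}(\mathcal D^{\rm e},G^\gamma)$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

Write $\mathbf h(x)=(h_i(x))_i$, so that $G=\xi\cdot\mathbf h$ and $\mathbb E|\mathbf h(x)|^2\le1$. We add measurements one at a time, starting with none. If $Y$ is the current list of outcomes, put

$$\phi(Y)=\mathbb E[\mathbf h(x)\,|\,Y],\qquad e=\mathbf h(x)-\phi(Y),\qquad r(x)=\mathbb E[e\,|\,x].$$

The random function $\xi\cdot r$ is a linear image of $G$. We stop as soon as

$$\mathcal W(\mathcal D,\xi\cdot r)\le\epsilon/(2B).\tag{6}$$

**Progress.** Suppose that (6) fails, and put $\delta=\epsilon/(2BCT\kappa)$. Theorem 1 gives a circuit with encoding $\mathcal D^{\rm e}$ and output states $\rho_x$ such that

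$$\mathbb E\|X\|_1\ge\delta,\qquad X=\int(g\cdot r(x))\,\rho_x\,d\mu(x).$$

As in König and Terhal [KT08], we apply the pretty good measurement $\bar\rho^{-1/2}\rho_{x'}\bar\rho^{-1/2}d\mu(x')$, where $\bar\rho=\int\rho_x\,d\mu$. Its outcome $x'$ has marginal distribution $\mu$. Hölder's inequality for Schatten norms gives $\|X\|_1\le\|\bar\rho^{-1/4}X\bar\rho^{-1/4}\|_2$, so

$$\mathbb E\,r(x)\cdot r(x')=\mathbb E\operatorname{Tr}\big(X\bar\rho^{-1/2}X\bar\rho^{-1/2}\big)\ge\mathbb E\|X\|_1^2\ge\delta^2 .$$

Given $x$, the outcome $x'$ is independent of $Y$. Hence $\mathbb E\,e\cdot r(x')\ge\delta^2$. Since $\mathbb E|r(x')|^2\le1$, Cauchy–Schwarz gives

$$\mathbb E\,\big|\mathbb E[e\,|\,Y,x']\big|^2\ge\delta^4 .$$

Appending $x'$ to $Y$ lowers $\mathbb E|e|^2$ by the left-hand side. So (6) holds after at most $\delta^{-4}$ steps.

**Risk.** Put $v_S=\mathbb E[\xi\,|\,S]$ and $\bar G=v_S\cdot\mathbf h$. Since $G-\bar G$ has mean zero given $S$,

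$$\mathbb E(G(x)-v_S\cdot\phi(Y))^2=\mathbb E\|G-\bar G\|^2+\mathbb E(v_S\cdot e)^2,$$

$$\mathbb E\|G-f_S\|^2=\mathbb E\|G-\bar G\|^2+\mathbb E\|\bar G-f_S\|^2 .$$

Now $\bar G-f_S=v_S\cdot e+(v_S\cdot\phi(Y)-f_S)$, and $e$ is orthogonal to all functions of $Y$. Therefore

$$\mathbb E\|\bar G-f_S\|^2\ge\mathbb E(v_S\cdot e)^2-2\,\mathbb E\langle f_S,v_S\cdot r\rangle .$$

Finally, $\mathbb E\langle f_S,v_S\cdot r\rangle=\mathbb E\langle f_S,\xi\cdot r\rangle\le\epsilon/2$ by (6). ∎

## Appendix C: Proof of Theorem 3

For Fourier encodings, the splitting of Appendix A can be written down explicitly.

**An ordering of the box.** Let $\mathcal B=\{-K,\dots,K\}^d$, let $w$ be a weight, and put $\eta=\eta_{2K}(w)$. Every nonempty subset of $\mathcal B$ contains a point whose weighted degree inside that subset is at most $\eta$. Repeatedly remove such a point, and place it after all the points that remain. This gives a total order with

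$$\sum_{\nu'\prec\nu}w(\nu'-\nu)\le\eta\qquad\text{for all }\nu\in\mathcal B .$$

For a real function $G$ with $\hat G(0)=0$, define a matrix on $\mathcal B$ by

$$a(\nu',\nu)=\hat G(\nu'-\nu)\,1[\nu'\prec\nu].$$

For $b\in\{0,\dots,K\}^d$, define a matrix on $\mathcal B\cap(\mathcal B-b)$ by

$$\Delta_b(\nu',\nu)=\hat G(\nu'-\nu)\,\big(1[\nu'+b\prec\nu+b]-1[\nu'\prec\nu]\big).$$

Exchanging $\nu$ and $\nu'$ conjugates the first factor and negates the second. So $\Delta_b$ is anti-Hermitian.

**Telescoping.** Take any circuit and any $\|O\|\le1$, and define $\Psi_t$ and $\Phi_t$ as in Step 4 of Appendix A. Their Fourier coefficients $\psi_t(\nu)$ and $\varphi_t(\nu)$ vanish outside $\mathcal B$. Put

$$c_t=\sum_{\nu,\nu'}a(\nu',\nu)\langle\varphi_t(\nu')|\psi_t(\nu)\rangle .$$

We have $\langle f,G\rangle=\sum_{\nu,\nu'}\hat G(\nu'-\nu)\langle\psi_T(\nu')|O|\psi_T(\nu)\rangle$. The terms with $\nu'\succ\nu$ are the conjugates of those with $\nu'\prec\nu$, so $\langle f,G\rangle=2\operatorname{Re}c_T$.

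Next, $\Pi_{t,b}\psi_{t-1}(\nu)=\Pi_{t,b}W_t^\dagger\psi_t(\nu+b)$, and the same holds for $\varphi$. These vectors therefore vanish unless $\nu\in\mathcal B\cap(\mathcal B-b)$, and

$$c_t-c_{t-1}=\sum_b\sum_{\nu,\nu'}\Delta_b(\nu',\nu)\,\langle\varphi_{t-1}(\nu')|\Pi_{t,b}|\psi_{t-1}(\nu)\rangle .$$

By Cauchy–Schwarz, this has modulus at most $\max_b\|\Delta_b\|$. Since $\Psi_0$ has only the zero frequency, $|c_0|\le\|a(\cdot,0)\|_2$. Hence every $f\in\mathcal Q_{\mathcal D}$ satisfies

$$\langle f,G\rangle\le2\|a(\cdot,0)\|_2+2T\max_b\|\Delta_b\| .\tag{7}$$

**Part 1.** Let $\hat G(\omega)$ have modulus $w(\omega)$ and the phase of $\hat f(\omega)$, with phase $1$ where $\hat f(\omega)=0$. Then $\langle f,G\rangle=\sum w|\hat f|$. The absolute column sums of $a$ are at most $\eta$, and those of $\Delta_b$ are at most $2\eta$. As $\Delta_b$ is anti-Hermitian, the same holds for its rows, so $\|\Delta_b\|\le2\eta$. By (7), $\sum w|\hat f|\le(2+4T)\eta\le6T\eta$.

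**Part 2.** Use the order for $w=p$, and take $G=G_p$. By (2), $\mathbb E\|a(\cdot,0)\|_2^2\le\eta$, and $\mathbb E\Delta_b^\dagger\Delta_b$ is diagonal with entries at most $2\eta$. The Hermitian Gaussian matrix $\bigoplus_bi\Delta_b$ has dimension at most $e^{2\Lambda}$. Fact 1 gives $\mathbb E\max_b\|\Delta_b\|\le\sqrt{12\Lambda\eta}$. By (7) and $\Lambda\ge1$,

$$\mathcal W(\mathcal D,G_p)\le2\sqrt\eta+2T\sqrt{12\Lambda\eta}\le9T\sqrt{\Lambda\eta}.$$

**Part 3.** Now let $\eta=\eta_K(p)$, which we may assume is positive, and let $A$ attain the maximum in Definition 3. Put $d_\nu=\sum_{\nu'\in A}p(\nu'-\nu)$. Every $\nu\in A$ has $d_\nu\ge\eta/2$, since otherwise deleting $\nu$ would increase the ratio.

Let $\pi_\nu=d_\nu/\sum_{\nu'}d_{\nu'}$. The encoding layer has an eigenvector $|\nu\rangle$ with eigenvalue $e^{i\langle\nu,x\rangle}$ for each $\nu\in A$. We use the fixed feature map and the random observable

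$$\psi(x)=\sum_{\nu\in A}\sqrt{\pi_\nu}\,e^{i\langle\nu,x\rangle}|\nu\rangle,\qquad O_{\nu'\nu}=\frac{\overline{\hat G_p(\nu'-\nu)}}{\sqrt{\max\{d_\nu,d_{\nu'}\}}} .$$

By (2), $\mathbb EO^2\preceq I$, so $\mathbb E\|O\|\le2\sqrt\Lambda$ by Fact 1. Also,

$$\mathbb E\langle f_{\psi,O},G_p\rangle=\frac{\sum_{\nu,\nu'\in A}p(\nu'-\nu)\sqrt{\min\{d_\nu,d_{\nu'}\}}}{\sum_{\nu,\nu'\in A}p(\nu'-\nu)}\ge\sqrt{\eta/2}.$$

Let $N=\sup_{\|O'\|\le1}\langle f_{\psi,O'},G_p\rangle$. Both $N$ and $\|O\|$ are seminorms of a standard Gaussian vector. The Lipschitz constant of such a seminorm is at most $\sqrt{\pi/2}$ times its mean. By the Gaussian Poincaré inequality, its second moment is thus at most three times its squared mean. Cauchy–Schwarz now gives

$$\sqrt{\eta/2}\le\mathbb E\big[\|O\|\,N\big]\le3\,\mathbb E\|O\|\,\mathbb EN\le6\sqrt\Lambda\;\mathbb EN .$$

Hence $\mathcal W_{\rm fix}(\mathcal D,G_p)\ge\mathbb EN\ge\frac19\sqrt{\eta/\Lambda}$. ∎

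## Appendix D: Proof of Lemma 1

Fix $A$, and put $m(\omega)=|A\cap(A-\omega)|/|A|$ and $k=\ell/2$. Draw $\nu_1,\dots,\nu_k,\nu'_1,\dots,\nu'_k$ independently and uniformly from $A$. Let $E_\omega$ be the event that $\frac1k\sum_i(\nu'_i-\nu_i)$ differs from $\omega$ by less than $1/2$ in every coordinate. These events are disjoint.

With probability $m(\omega)^\ell$, all $\nu_i$ lie in $A\cap(A-\omega)$ and all $\nu_i'$ lie in its translate $A\cap(A+\omega)$. Conditioned on this, the differences $\nu'_i-\nu_i$ are independent, have mean $\omega$, and have entries in $[-K,K]$. By Hoeffding's inequality, $E_\omega$ then fails with probability at most $2de^{-k/(8K^2)}\le1/2$.

It follows that $\sum_\omega m(\omega)^\ell\le2$. By Hölder's inequality,

$$\frac1{|A|}\sum_{\nu,\nu'\in A}w(\nu'-\nu)=\sum_\omega w(\omega)m(\omega)\le\Big(\sum_\omega w(\omega)m(\omega)^\ell\Big)^{1/\ell}\le(2\max w)^{1/\ell}.\qquad∎$$

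## Appendix E: Proofs of Corollaries 1 and 2

Algorithm 1 estimates at most $2M$ coefficients. Each estimate is unbiased and has variance at most $\mathbb Ey^2/n$. Hence

$$\mathbb E\|G-h\|^2\le\sum_\omega\mathbb E|\hat G(\omega)|^2\,e^{-Mp(\omega)}+4M/n .\tag{8}$$

Let $G_0$ be the restriction of the Fourier series of $G$ to any symmetric set of frequencies. Projecting $G-f$ onto these frequencies gives

$$\|G-f\|^2\ge\|G_0\|^2-2\langle f,G_0\rangle .\tag{9}$$

**Corollary 1.** Put $\tau=\epsilon/(36BT\Gamma)$, and let $G_0$ contain the coefficients of modulus less than $\tau$. Part 1 of Theorem 3 with $w=1_\Omega$ gives $2\langle f,G_0\rangle\le12\tau BT\Gamma=\epsilon/3$ for all $f\in B\mathcal Q_{\mathcal D}$.

All other frequencies have $p(\omega)\ge\tau^2$. So the right-hand side of (8) is at most

$$\|G_0\|^2+e^{-M\tau^2}+4M/n\le\|G_0\|^2+2\epsilon/3 .$$

Comparing with (9) proves the claim. ∎

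**Corollary 2.** Let $\ell=2\lceil32K^2\log(4d)\rceil$ and

$$\tau=\tfrac12\Big(\frac{\epsilon}{54BT\sqrt\Lambda}\Big)^{2\ell}.$$

Let $p_0$ be the restriction of $p$ to the frequencies with $p(\omega)<\tau$. The corresponding part $G_0$ of the target is distributed as $G_{p_0}$. Part 2 of Theorem 3 and Lemma 1 give

$$2\,\mathbb E\sup_{f\in B\mathcal Q_{\mathcal D}}\langle f,G_0\rangle\le18BT\sqrt\Lambda\,(2\tau)^{1/(2\ell)}=\epsilon/3 .$$

Take $M=\lceil\tau^{-1}\log(3/\epsilon)\rceil$ and $n=\lceil12M/\epsilon\rceil$. The right-hand side of (8) is then at most $\mathbb E\|G_0\|^2+2\epsilon/3$, and (9) completes the proof. ∎

## References

- [AB23] A. Ambainis, A. Belovs. An exponential separation between quantum query complexity and the polynomial degree. CCC 2023. arXiv:2301.09218.
- [ABP19] S. Arunachalam, J. Briët, C. Palazuelos. Quantum query algorithms are completely bounded forms. SIAM J. Comput. 48 (2019).
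- [ABSW13] A. Ambainis, A. Bačkurs, J. Smotrovs, R. de Wolf. Optimal quantum query bounds for almost all Boolean functions. STACS 2013.
- [AC02] M. Adcock, R. Cleve. A quantum Goldreich–Levin theorem with cryptographic applications. STACS 2002.
- [BP19] J. Briët, C. Palazuelos. Failure of the trilinear operator space Grothendieck theorem. Discrete Analysis (2019).
- [BP24] A. Barthe, A. Pérez-Salinas. Gradients and frequency profiles of quantum re-uploading models. Quantum 8, 1523 (2024).
- [BPP21] L. Banchi, J. Pereira, S. Pirandola. Generalization in quantum machine learning: a quantum information standpoint. PRX Quantum 2, 040321 (2021).
- [CGM+21] M. C. Caro, E. Gil-Fuster, J. J. Meyer, J. Eisert, R. Sweke. Encoding-dependent generalization bounds for parametrized quantum circuits. Quantum 5, 582 (2021).
- [GMD23] C. Gyurik, R. Molteni, V. Dunjko. Limitations of measure-first protocols in quantum machine learning. arXiv:2311.12618.
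- [HLŠ07] P. Høyer, T. Lee, R. Špalek. Negative weights make adversaries stronger. STOC 2007.
- [HT21] D. Huang, J. A. Tropp. From Poincaré inequalities to nonlinear matrix concentration. Bernoulli 27 (2021).
- [JFP+23] S. Jerbi et al. Quantum machine learning beyond kernel methods. Nat. Commun. 14, 517 (2023).
- [JWYZ26] M. Jing, X. Wang, Z. Yu, L. Zhang. Multivariate quantum signal processing with optimal query complexity. arXiv:2610.03393.
- [Kla23] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica (2023).
- [KT08] R. König, B. M. Terhal. The bounded-storage model in the presence of a quantum adversary. IEEE Trans. Inf. Theory 54 (2008).
- [Lan25] L. Laneve. An adversary bound for quantum signal processing. arXiv:2506.20484.
- [LP91] F. Lust-Piquard, G. Pisier. Non commutative Khintchine and Paley inequalities. Ark. Mat. 29 (1991).
- [LTD+23] J. Landman, S. Thabet, C. Dalyac, H. Mhiri, E. Kashefi. Classically approximating variational quantum machine learning with random Fourier features. ICLR 2023.
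- [MMH+25] H. Mhiri et al. Constrained and vanishing expressivity of quantum Fourier models. Quantum 9, 1847 (2025).
- [PCGL20] A. Pérez-Salinas, A. Cervera-Lierta, E. Gil-Fuster, J. I. Latorre. Data re-uploading for a universal quantum classifier. Quantum 4, 226 (2020).
- [RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS 2007.
- [SEM23] F. J. Schreiber, J. Eisert, J. J. Meyer. Classical surrogates for quantum learning models. Phys. Rev. Lett. 131, 100803 (2023).
- [Sio58] M. Sion. On general minimax theorems. Pacific J. Math. 8 (1958).
- [SL26] P. Sulimov, C. Lehmann. Hidden selection rules and amplitude ceilings in quantum Fourier models. arXiv:2611.01314.
- [SRJ+25] R. Sweke, E. Recio-Armengol, S. Jerbi, E. Gil-Fuster, B. Fuller, J. Eisert, J. J. Meyer. Potential and limitations of random Fourier features for dequantizing quantum machine learning. Quantum 9, 1640 (2025). arXiv:2309.11647.
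- [SSM21] M. Schuld, R. Sweke, J. J. Meyer. Effect of data encoding on the expressive power of variational quantum-machine-learning models. Phys. Rev. A 103, 032430 (2021).
- [Tro15] J. A. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8 (2015), Theorem 4.1.1.
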